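# Logarithmic Convergence of Belief Propagation on Dense Bipartite Graphs with Soft Degree Priors and Noisy Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the number of iterations that max-product belief propagation needs to recover the exact most likely subgraph of a bipartite graph under log-concave degree priors. The graph has $n$ nodes and maximum degree $\Delta$. The log-priors have second differences of order $1/\Delta$, and the edge weights are arbitrary numbers plus log-Lipschitz noise of fixed scale, such as Laplace or logistic noise. When $\Delta=\Omega(n)$, we prove that with probability tending to one, every edge is decided correctly after $O(\log n)$ iterations, from every initialization. The previous bounds for exact convergence on noisy inputs are polynomial in $n$. We also obtain a polylogarithmic bound for Gaussian noise, exponential decay of correlations on all bipartite graphs of bounded degree, and a logarithmic bound for random $b$-matching with bounded quotas, exponential costs and a fixed reward per match.

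## 1 INTRODUCTION

This article gives a reason why belief propagation is fast on generalized matching problems. Jebara and Huang [11] estimate a graph by combining edge weights with a log-concave prior on each degree. They encode the priors with dummy nodes and solve the resulting $b$-matching by passing scalar messages. They report that such message passing is far faster than classical algorithms in practice, although its asymptotic guarantee is no better.

We show that the softness of the priors, together with noise in the weights, makes the algorithm exponentially faster than that guarantee. Let $\kappa$ bound the second differences of the log-priors, let $1/\phi$ be the scale of the log-Lipschitz noise, and let $\Delta$ be the maximum degree. We assume that $\kappa\phi\Delta$ is bounded by a constant, which need not be small. This is the scaling of the collaborative filtering priors in [11] when node degrees are comparable. All our graphs are bipartite. There are three contributions.

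1. On dense graphs, belief propagation finds the exact maximum a posteriori (MAP) graph in $O(\log n)$ iterations with high probability (Theorem 1). The total work is within a logarithmic factor of reading the weights.
2. On graphs of bounded degree, the dependence of a MAP edge on distant weights decays exponentially (Theorem 2).
3. The logarithmic bound extends to hard, bounded quotas on the complete bipartite graph, when costs are independent exponentials of mean $\Delta$ and each match earns a fixed reward (Theorem 3).

The main step concerns the linear programming dual. The tight edges of an extreme dual solution form a rooted forest. We show that each node is a root with probability bounded below, whatever happens at the other nodes. Hence nearly tight paths are short, and a harmful error in a message can only travel along nearly tight paths and cycles.

### 1.1 PREVIOUS WORK

Convergence of max-product to a unique optimum was proved for assignment by Bayati, Shah and Sharma [2] and for bipartite $b$-matching by Huang and Jebara [10]. It was extended to general graphs with a tight relaxation in [1, 15] and to min-cost flow in [8]. These bounds grow with the inverse gap between the two best solutions, which is necessary in the worst case [9].

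The closest result is the smoothed analysis of Brunsch, Cornelissen, Manthey and Röglin [4]. For independent weights with densities at most $\phi$, they bound the probability of needing more than $t$ iterations by $O(n|E|\phi/t)$ for matchings and $O(n^2|E|\phi/t)$ for flows. For matchings they prove a lower bound of $\Omega(n\phi/t)$, even on complete bipartite graphs. Their noise model is broader than ours, and their lower bound shows that bounded densities alone do not give fast convergence.

For random assignment, Salez and Shah [14] show that boundedly many iterations give an almost optimal solution. Correlation decay for random matchings is studied in [7, 13, 16], chiefly through locally tree-like limits, and for general random networks under weak-interaction conditions in [6]. A local limit controls a typical edge. Exact convergence requires controlling all edges, at depths where the graph no longer resembles a tree.

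We borrow several ideas. Tracing a wrong decision along an alternating walk and measuring the walk by dual slacks follows [1, 2]. Conditioning a random linear program on its optimal basis goes back to Karp [12] and to Dyer, Frieze and McDiarmid [5]. Our root bound is a finite-graph counterpart of the termination of optimal play in Wästlund's game on the limiting tree [16]. Lemma 6 is an isolation argument in the style of [3].

### 1.2 OUTLINE

Section 2 sets up the model, the messages and the noise. Section 3 shows that long walks of small slack are unlikely. Section 4 converts this into an iteration bound. Section 5 treats Gaussian noise, correlation decay and quotas, and Section 6 discusses what remains open.

## 2 GRAPH MODEL AND MESSAGES

Let $G$ be a simple bipartite graph with sides $L$ and $R$, edge set $E$, $n$ nodes and no isolated node. Node $v$ has $N_v\le\Delta$ neighbors. The MAP graph $M$ maximizes

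$$\sum_{e\in M}W_e+\sum_v\psi_v(\deg(v,M)) \tag{1}$$

over subsets of $E$. Write $c_v(j)=\psi_v(j-1)-\psi_v(j)$ for $1\le j\le N_v$. For $\kappa>0$, we call the priors *$\kappa$-soft* if every $\psi_v$ is finite and

$$0\le c_v(j+1)-c_v(j)\le\kappa .$$

The left inequality is log-concavity of the prior. We set $c_v(0)=c_v(1)$ and $c_v(N_v+1)=c_v(N_v)$.

### 2.1 ENCODING AS A MEDIAN

The construction in [11] gives $v$ dummy edges of weights $c_v(1),\dots,c_v(N_v)$ and requires it to pick $N_v$ of its $2N_v$ edges. In logarithms, with each weight counted once, the $b$-matching update of [10, 11] becomes

$$p^{t+1}_{v\to e}=\operatorname{median}\Big(\big(W_f-p^t_{u\to f}\big)_{f=uv,\ f\ne e},\ c_v(1),\dots,c_v(N_v)\Big). \tag{2}$$

This is the median of $2N_v-1$ numbers, so it lies in $[c_v(1),c_v(N_v)]$. We call $W_f-p^t_{u\to f}$ the *offer* of $f$ to $v$. At time $t$, node $v$ ranks its $N_v$ offers together with its $N_v$ dummy weights, and selects the edges whose offers are among the top $N_v$. Ties are broken arbitrarily. With linear-time selection, an iteration costs $O(|E|)$ operations.

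Let $\tau$ be the first time from which, for every initialization $p^0$, every node always selects exactly its edges in $M$.

### 2.2 PRICES AND SLACKS

For a set $M\subseteq E$ with degrees $d_v$, put $a_v^-=c_v(d_v)$, $a_v^+=c_v(d_v+1)$ and $\kappa_v=a_v^+-a_v^-\le\kappa$. A *price vector* for $M$ is a vector $\pi$ with $\pi_v\in[a_v^-,a_v^+]$ such that every edge $e=uv$ has nonnegative *slack*

$$s_e=\begin{cases}W_e-\pi_u-\pi_v,& e\in M,\\ \pi_u+\pi_v-W_e,& e\notin M.\end{cases} \tag{3}$$

An edge is *tight* if $s_e=0$. The price vector is *strict* if no edge is tight.

**Lemma 1.** *A set $M$ maximizes (1) if and only if it has a price vector. A unique maximizer has a strict price vector.*

*Proof.* Consider maximizing $\sum W_ex_e-\sum c_v(j)z_{vj}$ over variables in $[0,1]$ subject to $\sum_{e\ni v}x_e=\sum_jz_{vj}$. This program is totally unimodular and, by concavity, equivalent to (1). Complementary slackness gives the stated conditions, except that $\pi_v$ has no lower bound when $d_v=0$ and no upper bound when $d_v=N_v$. In these cases, moving $\pi_v$ to $c_v(1)$ or $c_v(N_v)$ respectively only increases slacks.

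A unique maximizer stays optimal when its weights are lowered slightly and the others are raised slightly. A price vector for the altered weights is strict for the original ones. ∎

Direct the edges outside $M$ from $L$ to $R$ and the edges of $M$ from $R$ to $L$, and call them *arcs*. Define $r_u=\pi_u-a_u^-$ for $u\in L$ and $r_v=a_v^+-\pi_v$ for $v\in R$, so that $0\le r_v\le\kappa_v$ at every node. For an edge $e=uv$ with $u\in L$, Equation 3 reads

$$s_e=g_e+r_{\mathrm{tail}(e)}-r_{\mathrm{head}(e)},\qquad g_e=\pm(W_e-a_u^--a_v^+), \tag{4}$$

with the plus sign for $e\in M$. The $r$ terms telescope along a directed walk $\gamma$. Its total slack $s(\gamma)$ therefore changes by at most $2\kappa$ when one price vector is replaced by another.

### 2.3 NOISY WEIGHTS

Let $\mathbf 1_e$ be the indicator vector of the edge $e$, and $\mathbf 1_v$ that of the edges at $v$. We call random weights *$(\phi,B)$-smooth* if their joint density $\rho$ satisfies, for all $W$, $e$ and $v$,

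$$\rho(W+x\mathbf 1_e)\ge e^{-\phi|x|}\rho(W)\quad\text{for all }x, \tag{5}$$

$$\rho(W+x\mathbf 1_v)\ge\rho(W)/B\quad\text{for }|x|\le\kappa. \tag{6}$$

We use the parameters

$$K\ge\max(1,\kappa\phi\Delta),\qquad H=1+KB,\qquad \lambda=2H\phi\Delta .$$

Condition (5) implies (6) with $B=e^K$. It holds if $W$ is any fixed vector plus independent Laplace or logistic noise of scale $1/\phi$. Both conditions survive the addition of any independent random vector, so the weights may be correlated.

Since $W$ has a density, the maximizer $M$ is almost surely unique. In Sections 3 and 4 the priors are $\kappa$-soft and the weights are $(\phi,B)$-smooth.

## 3 WALKS OF SMALL SLACK

Slacks depend on all the weights in a complicated way. We get around this by using slacks and prices as the coordinates of the probability space.

### 3.1 FOREST COORDINATES

A *forest* is a set $F$ of arcs with no directed cycle and with at most one arc leaving each node. A node that no arc of $F$ leaves is a *root*. The *cell* of a pair $(M,F)$ consists of all $(r,s)$ with

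$$r_v=0\text{ at roots},\quad r_v\in(0,\kappa_v]\text{ elsewhere},\qquad s_e=0\text{ on }F,\quad s_e>0\text{ elsewhere}.$$

A point of a cell determines $W$ through Equation 4.

**Lemma 2.** *Almost every $W$ comes from exactly one point of exactly one cell, and then $M$ is its MAP graph. With respect to Lebesgue measure on the cells, the resulting random tuple $(M,F,r,s)$ has density $\rho(W)$.*

*Proof.* Given $W$ with maximizer $M$, choose a price vector minimizing $\sum_vr_v$. Let $S$ be the set of nodes that have no tight directed path, possibly empty, to a node with $r=0$. No tight arc leaves $S$, and $r>0$ on $S$. If $S$ were nonempty we could decrease $r$ slightly on $S$. So $S$ is empty.

By Equation 4, an undirected cycle of tight edges forces a signed sum of the $g_e$ to vanish. So does an undirected tight path between two nodes with $r=0$. Over all $M$, this confines $W$ to finitely many hyperplanes. Away from them, each component of tight edges is a tree with exactly one node where $r=0$, and it is directed toward that node. Thus $W$ comes from a point of a cell.

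Conversely, a point of the cell of $(M,F)$ is a price vector for $M$, so $M$ is optimal. Any other price vector $r'$ satisfies $r'\ge r$ at the roots. By Equation 4 this inequality passes from the head to the tail of each arc of $F$. Hence $r$ is the least price vector, and it is determined by $W$ whenever $M$ is.

Finally, the map from the free coordinates of a cell to $g$ is linear. List the non-roots by depth, pair each with the arc of $F$ leaving it, and then list the arcs outside $F$. The matrix is triangular with diagonal entries $\pm1$. The map from $g$ to $W$ also preserves volume. ∎

For the rest of Section 3, slacks refer to this least price vector. Let $\mathcal G_v$ be the information consisting of $M$ and the slacks of all arcs that do not leave $v$.

**Lemma 3.** *For every node $v$, every arc $e$ leaving $v$ and every $x>0$,*

$$\Pr(v\text{ is a root}\mid\mathcal G_v)\ge\frac1H,\qquad \Pr(s_e=0\mid\mathcal G_v)\le\kappa\phi B,\qquad \Pr(0<s_e\le x\mid\mathcal G_v)\le\phi x .$$

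*Proof.* Condition further on $r_u$ for all $u\ne v$. The remaining variables are $r_v$ and the vector $s$ of slacks on arcs leaving $v$. Let $D(r_v,s)$ be $\rho(W)$ as a function of them. By Equation 3, changing $r_v$ with all slacks fixed moves $W$ along $\mathbf 1_v$, and changing $s_e$ moves $W$ along $\mathbf 1_e$, both at unit speed.

Making $v$ a root is always allowed, because it creates no cycle. This option has mass

$$Z_0=\int_{s>0}D(0,s)\,ds .$$

Write $s_{-e}$ for the slacks on the other arcs leaving $v$. The option $e\in F$, when it is allowed, has mass

$$Z_e=\int\!\!\int_0^{\kappa_v}D(r_v,0,s_{-e})\,dr_v\,ds_{-e}\le\kappa B\int D(0,0,s_{-e})\,ds_{-e},$$

by (6). By (5) we have $\int_0^\infty D(0,s_e,s_{-e})\,ds_e\ge D(0,0,s_{-e})/\phi$. Therefore $Z_e\le\kappa\phi BZ_0$. At most $\Delta$ arcs leave $v$, so the first two bounds follow.

For the third, condition on $F$ with $e\notin F$ and on every coordinate but $s_e$. The density $h$ of $s_e$ satisfies $h(y+z)\ge e^{-\phi z}h(y)$ for $z\ge0$. Integrating over $z$ gives $h(y)\le\phi$. ∎

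### 3.2 PATH BOUNDS

At most one tight arc leaves a node, and none leaves a root. The third bound in Lemma 3 gives $\mathbb E[e^{-\lambda s_e};\,s_e>0\mid\mathcal G_v]\le\phi/\lambda$. Hence

$$\mathbb E\Big[\sum_{e\text{ leaving }v}e^{-\lambda s_e}\ \Big|\ \mathcal G_v\Big]\le1-\frac1H+\frac{\Delta\phi}{\lambda}=1-\frac1{2H}. \tag{7}$$

Let $\gamma$ be a simple path of $G$ ending at $w$. Whether $\gamma$ is directed, and if so its slack, is determined by $\mathcal G_w$. We can therefore apply (7) one arc at a time. Summing over simple directed paths with $\ell$ arcs that start at a given node $v$, we get

$$\mathbb E\sum_{\gamma}e^{-\lambda s(\gamma)}\le e^{-\ell/(2H)}. \tag{8}$$

Messages can also travel around cycles, so we need a bound for walks. Let $\Gamma$ be the girth of $G$.

**Lemma 4.** *Let $\theta>0$ and let $T\ge8H\lambda\theta$ be an integer. The probability that some directed walk with $T$ arcs has slack at most $\theta$ is at most*

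$$ne^{-T/(8H)}+\frac{256H^2n\phi\theta}{T}\,e^{-\Gamma/(8H)} .$$

*Proof.* Decompose the walk into a simple path and simple cycles. By (8) and Markov's inequality, a simple path with at least $T/2$ arcs and slack at most $\theta$ exists with probability at most $ne^{\lambda\theta-T/(4H)}\le ne^{-T/(8H)}$.

Otherwise the cycles contain more than $T/2$ arcs. One of them, of length $\ell$, then has slack at most $x\ell$, where $x=2\theta/T$. Note that $\lambda x\le1/(4H)$.

This cycle contains an arc $e\notin F$, say from $w$ to $v$, and $0<s_e\le x\ell$. The rest of the cycle is a simple path from $v$ to $w$, which determines $e$. Apply Lemma 3 at $w$, and then (8). The expected number of such cycles is at most

$$n\sum_{\ell\ge\Gamma}e^{\lambda x\ell}\,e^{-(\ell-1)/(2H)}\,\phi x\ell\ \le\ 2n\phi x\sum_{\ell\ge\Gamma}\ell e^{-\ell/(4H)}\ \le\ 128H^2n\phi x\,e^{-\Gamma/(8H)} .$$

The last step uses $\sum_{\ell\ge1}\ell e^{-a\ell}\le a^{-2}$ with $a=1/(8H)$. ∎

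## 4 CONVERGENCE BOUNDS

We now fix a strict price vector $\pi$ for the MAP graph and compare the messages with it. In this section slacks refer to $\pi$ unless we say otherwise.

### 4.1 MESSAGE ERRORS

The *error* of a message $p_{v\to e}$ is $|p_{v\to e}-\pi_v|$. The message is *harmful* if $e\in M$ and $p_{v\to e}>\pi_v$, or if $e\notin M$ and $p_{v\to e}<\pi_v$.

Suppose no message is harmful. Then the $d_v$ offers to $v$ from edges of $M$ exceed $\pi_v$, and the other offers are below $\pi_v$. The dummy weights $c_v(j)$ are at most $\pi_v$ for $j\le d_v$ and at least $\pi_v$ for $j>d_v$. So every node selects correctly.

**Lemma 5.** *Suppose $p^{t+1}_{v\to e}$ has error $y>0$. Then for at least $y/\kappa-1$ edges $f=uv\ne e$, the message $p^t_{u\to f}$ is harmful with error at least $y+s_f$. If $p^{t+1}_{v\to e}$ is itself harmful, there is such an edge $f$ for which exactly one of $e,f$ lies in $M$.*

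*Proof.* Write $p=p^{t+1}_{v\to e}$ and drop the subscript $v$ from $N$, $d$ and $c$.

Suppose $p=\pi_v+y$, and let $i$ be the number of dummy weights below $p$. Then $d\le i<N$, and

$$y\le c(i+1)-c(d)\le(i-d+1)\kappa .$$

At least $N$ of the numbers in (2) are at least $p$, so at least $i$ offers are. At most $d-\mathbf 1[e\in M]$ of these come from $M$. This leaves at least $i-d+\mathbf 1[e\in M]$ edges $f\notin M$ with $W_f-p^t_{u\to f}\ge\pi_v+y$. By Equation 3, each satisfies $\pi_u-p^t_{u\to f}\ge y+s_f$.

Suppose $p=\pi_v-y$, and let $i$ be the number of dummy weights at most $p$. Then $1\le i\le d$ and $y\le c(d+1)-c(i)\le(d-i+1)\kappa$. At least $N-i$ offers in (2) are at most $p$. At most $N-d-\mathbf 1[e\notin M]$ of them come from outside $M$. This leaves at least $d-i+\mathbf 1[e\notin M]$ edges $f\in M$, each with $p^t_{u\to f}-\pi_u\ge y+s_f$. ∎

A large error can thus persist only through a node with many edges of small slack. Such nodes are rare.

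**Lemma 6.** *Fix a node $v$, an integer $k\ge1$ and $x\ge0$. The probability that, for some price vector, $k$ edges at $v$ have slack at most $x$ is at most $\big(e\Delta\phi(x+2\kappa)/k\big)^k$.*

*Proof.* Fix a set $S$ of $k$ edges at $v$ and a subset $S'\subseteq S$, and condition on the weights outside $S$. The best edge set that meets $S$ in $S'$ is almost surely unique and does not depend on the weights in $S$. Its degrees therefore fix the intervals $[a_u^-,a_u^+]$.

If this set is $M$ and all slacks on $S$ are at most $x$, then Equation 3 places each weight in $S$ in a fixed interval of length $x+2\kappa$. By (5), the conditional density of these $k$ weights is at most $(\phi/2)^k$. Now sum over the $2^k$ choices of $S'$ and the at most $(e\Delta/k)^k$ choices of $S$. ∎

### 4.2 ITERATION COUNT

**Theorem 1.** *Let $G$ be bipartite, with $\kappa$-soft priors and $(\phi,B)$-smooth weights, and let $K\ge\max(1,\kappa\phi\Delta)$.*

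*(a) There is an absolute constant $C$ such that for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\tau\le CK^4B^2\,\frac{n}{\delta\Delta}\,\ln\frac n\delta .$$

*(b) Let $K$ be fixed, take $B=e^K$, and let $n\to\infty$. If $\Delta=\Omega(n)$, or if the girth is at least $8H\ln n$, then $\tau=O(\ln n)$ with probability tending to one.*

*Proof.* Choose integers $k_0\ge40K$ and $k\ge1$, and consider the following properties of every node.

- (A) For every integer $j\ge k_0$, fewer than $j$ of its edges have slack at most $j\kappa/(20K)$.
- (B) Fewer than $k$ of its edges have slack at most $\kappa$.

By Lemma 6, (A) fails with probability at most $n\sum_{j\ge k_0}(e/10)^j\le2ne^{-k_0}$, and (B) fails with probability at most $n(3eK/k)^k$. Assume both hold.

Let $Y_t$ be the largest error at time $t$. For $t\ge1$, messages from $v$ and the price $\pi_v$ both lie in $[c_v(1),c_v(N_v)]$. So $Y_1\le\kappa\Delta$ for every initialization.

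Suppose $y=Y_{t+1}>(k_0+1)\kappa$, and put $j=\lceil y/\kappa\rceil-1$. Then $j\ge k_0$ and $j\ge y/(2\kappa)$. By Lemma 5, some node has $j$ edges of slack at most $Y_t-y$. Property (A) gives $Y_t-y>y/(40K)$. Therefore

$$Y_{t+1}\le\max\Big\{(k_0+1)\kappa,\ \frac{Y_t}{1+1/(40K)}\Big\}.$$

In the same way, (B) gives $Y_{t+1}\le\max\{(k+1)\kappa,\ Y_t-\kappa\}$. Using the first recursion and then the second,

$$Y_t\le(k+1)\kappa\qquad\text{for all }t\ge t_0:=1+\lceil41K\ln\Delta\rceil+k_0 .$$

Now suppose a message is harmful at some time $t\ge t_0+T$. Applying the second part of Lemma 5 repeatedly produces a walk of $T$ edges that alternate in and out of $M$. The error grows by at least the slack of each edge as we go back in time, so the total slack is at most $Y_{t-T}\le(k+1)\kappa$.

An alternating walk is a directed walk when read in one of its two directions. For the least price vector its slack is at most $\theta=(k+3)\kappa$. So for every integer $T\ge16H^2K(k+3)$, Lemma 4 gives

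$$\Pr(\tau>t_0+T)\le2ne^{-k_0}+n\Big(\frac{3eK}{k}\Big)^k+ne^{-T/(8H)}+\frac{256H^2K(k+3)}{T}\cdot\frac n\Delta\,e^{-\Gamma/(8H)} . \tag{9}$$

For (a), take $k=k_0=\lceil40K+\ln(12n/\delta)\rceil$ and $T=\lceil1024H^2K(k+3)n/(\delta\Delta)\rceil$. Each term of (9) is at most $\delta/4$. The bound on $t_0+T$ follows from $H\le2KB$.

For (b), take $k_0=\lceil40K+2\ln n\rceil$, $k=\lceil3\ln n/\ln\ln n\rceil$ and $T=\lceil16H\ln n\rceil$. The condition on $T$ holds for large $n$, and the first three terms tend to zero. Under either hypothesis on $G$, the last term is $O(k/T)$, which also tends to zero. ∎

Some hypothesis on $G$ is needed in (b), as a four-cycle example in the spirit of [4] shows. Take $n/4$ disjoint four-cycles with $c_v=(-1,1)$, independent standard Laplace weights and $p^0=0$. With probability $\Omega(1/t)$, the weights $w_1,\dots,w_4$ around a given cycle lie in $[0.1,0.2]$ and satisfy

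$$|w_1-w_4|\ge0.01,\qquad|w_1-w_2+w_3-w_4|\le0.001/t .$$

Up to time $t+4$, the messages are then alternating sums of consecutive weights. At the node between edges 1 and 4, the difference of the offers is within $0.005$ of $w_1-w_4$ at times divisible by 4. It is within $0.005$ of $w_4-w_1$ at times congruent to 2 modulo 4. The selection keeps changing, so $\Pr(\tau>t)\ge1-e^{-\Omega(n/t)}$. For $\Delta=2$, part (a) is thus tight in $n$ and $\delta$ up to the logarithm.

## 5 APPLICATIONS

### 5.1 GAUSSIAN NOISE

Gaussian densities violate (5) in their tails. They are, however, close to smooth densities for which $B$ is an absolute constant.

**Corollary 1.** *Let $G$ be bipartite with $\kappa$-soft priors. Let $W$ be any fixed vector plus independent $N(0,\sigma^2)$ noise, and suppose $\kappa\le\sigma/\sqrt{\Delta\ln n}$. With probability at least $1-\delta-n^{-2}$,*

$$\tau=O\Big(\big(1+\kappa\Delta\sqrt{\ln n}/\sigma\big)^4\,\frac{n}{\delta\Delta}\ln\frac n\delta\Big).$$

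*For fixed $\delta$, $\Delta=\Omega(n)$ and $\kappa=O(\sigma/n)$, this is $O(\ln^3n)$.*

*Proof.* Let $\zeta$ be standard Laplace with probability $\eta=n^{-4}$ and zero otherwise. The sum of $\zeta$ and a standard normal variable has density $h=(1-\eta)\varphi+\eta m$. Here $\varphi$ is the normal density and $m$ is its convolution with the Laplace density, so $|m'|\le m$.

For a large absolute constant $C$ and $|x|>C\sqrt{\ln n}$, we have $|x|\varphi(x)\le\eta m(0)e^{-|x|}\le\eta m(x)$, and hence $|h'|\le2h$. For the other $x$ we have $|h'|\le C\sqrt{\ln n}\,h$. So $\ln h$ is $O(\sqrt{\ln n})$-Lipschitz.

For each vector $z$ of the form $\mathbf 1_e$ or $\mathbf 1_v$, add $\sigma\zeta_z z/\|z\|_2$ to $W$, using independent copies $\zeta_z$ of $\zeta$. This changes $W$ with probability at most $n^{-2}$.

By rotational invariance, adding the term for $z$ alone makes the log-density Lipschitz along $z$, with constant $O(\|z\|_2\sqrt{\ln n}/\sigma)$. Adding the other terms preserves this property. The new weights are therefore $(\phi,B)$-smooth with $\phi=O(\sqrt{\ln n}/\sigma)$ and $B=O(1)$. Apply Theorem 1(a). ∎

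### 5.2 CORRELATION DECAY

Short cycles slow down the messages, but they do not make the MAP graph depend on distant data. The *$\ell$-neighborhood* of $e$ consists of the edges on paths of length at most $\ell$ from an endpoint of $e$. Call $e$ *$\ell$-local* if, for every $W'$ that agrees with $W$ on this neighborhood, every maximizer for $W'$ agrees with $M$ on $e$.

**Theorem 2.** *For a bipartite graph with $\kappa$-soft priors and $(\phi,B)$-smooth weights, every edge $e$ and every $\ell\ge1$,*

$$\Pr(e\text{ is not }\ell\text{-local})\le4\exp\Big(2HK(\Delta+2)-\frac{\ell}{2H}\Big).$$

*Proof.* Let $M'$ be a maximizer for $W'$ that differs from $M$ on $e$, with degrees $d'_v$ and price vector $\pi'$. Let $\pi$ be a strict price vector for $M$ and put $\xi=\pi'-\pi$, so that $|\xi_v|\le\kappa\Delta$. For $f=uv$ in the neighborhood, Equation 3 gives

$$\xi_u+\xi_v\ge s_f\ \text{ if }f\in M\setminus M',\qquad \xi_u+\xi_v\le-s_f\ \text{ if }f\in M'\setminus M .$$

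Since $c_v$ is nondecreasing, $\xi_v>0$ implies $d'_v\ge d_v$, and $\xi_v<0$ implies $d'_v\le d_v$.

If $e\in M\setminus M'$, some endpoint $v$ has $\xi_v>0$. Its degree has not dropped, so it meets an edge $f=vu\in M'\setminus M$, and then $-\xi_u\ge\xi_v+s_f$. The same reasoning with signs reversed applies at $u$. It also starts the process if $e\in M'\setminus M$.

After $\ell$ steps we have an alternating path from an endpoint of $e$. It is simple, because $|\xi|$ strictly increases along it. Its slack is at most $\kappa\Delta$ for $\pi$, hence at most $\kappa(\Delta+2)$ for every price vector.

This path is directed away from $e$, possibly after exchanging the names of $L$ and $R$. Apply (8) and Markov's inequality for both endpoints and both namings, using $\lambda\kappa\le2HK$. ∎

For bounded $\Delta$ and $K$, which includes boxes in $\mathbb Z^d$ for fixed $d$, with high probability every MAP edge is determined by a neighborhood of radius $O(\log n)$.

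### 5.3 $b$-MATCHING WITH QUOTAS

We finally consider hard quotas. Node $v$ may be matched at most $b_v$ times, where $1\le b_v\le b$. Each match earns a reward $\beta>0$ and incurs a cost $X_e$, so $W_e=\beta-X_e$. The costs are independent exponential variables with rates at most $\phi$.

Belief propagation starts from nonnegative messages. Node $v$ sends along $e$ the $b_v$-th largest of its other offers, or zero if that offer is negative or does not exist.

**Theorem 3.** *In this model, on any bipartite graph,*

$$\Pr(\tau>t)\le C\Big(ne^{-t/C}+\frac n{\Delta t}\Big),$$

*where $C$ depends only on $b$ and an upper bound for $\beta\phi\Delta$. In particular, on $K_{m,m}$ with costs of mean $m$ and fixed $b$ and $\beta$, we have $\tau=O(\log m)$ with probability tending to one.*

For $b=1$, this last case is the bipartite form of the diluted matching problem of [16].

*Proof.* Put $\kappa=2\beta$, and let $c_v(j)=0$ for $j\le b_v$ and $c_v(j)=\kappa$ otherwise. Since all weights are at most $\beta$, the maximizer of (1) respects the quotas and (2) is the stated update. Take $B=e^K$. Constants below depend only on $b$ and $K$.

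Lemmas 1, 2 and 5 do not use smoothness. At a node of $L$, the proof of Lemma 3 applies (5) and (6) only to lower weights, and in that direction they hold for exponential costs. So Lemma 3 holds on $L$.

At a node $v\in R$, at most $b$ arcs leave, all in $M$. We claim that each such arc $e=vu$ satisfies

$$\Pr(0<s_e\le x\mid\mathcal G_v)\le18Bx/\beta . \tag{10}$$

We may assume $x\le\beta/2$. Condition on $M$, on $F$ with $e\notin F$, and on all other slacks. On the event in (10) we have $X_e+\pi_u+\pi_v=\beta-s_e\ge\beta/2$. So one of these three nonnegative quantities is at least $\beta/6$.

In each of the three cases, decrease that quantity by $z\in[0,\beta/6)$ and increase $s_e$ by $z$, keeping the other prices and slacks fixed. This is a translation within the cell. Indeed, an endpoint of $e$ with positive price has price interval $[0,\kappa]$ and price at most $\beta$, so it is not a root before or after the move.

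Decreasing $X_e$ raises the density. Decreasing a price raises fewer than $\Delta$ costs by $z$, which lowers the density by a factor of at most $B$. The translates for $z=0,x,2x,\dots$ are disjoint, and there are at least $\beta/(6x)$ of them. Each case thus has probability at most $6Bx/\beta$, which proves (10).

Now take $\lambda=\max(2H\phi\Delta,\ 72bBH/\beta)$, so that $\lambda\kappa=O(1)$. The left side of (7) is at most $1-1/(2H)$ on $L$ and at most $1+1/(4H)$ on $R$. Paths alternate between the sides, so (8) holds with right side $2e^{-\ell/(8H)}$.

All errors are at most $\kappa$ from time 1 on. As in Theorem 1, $\tau>T+1$ therefore implies a directed walk with $T$ arcs and slack at most $3\kappa$. Decompose it as in Lemma 4, with $x=6\kappa/T$. We may assume that $T$ exceeds a constant large enough that $\lambda x\le1/(16H)$.

A simple path with at least $T/2$ arcs and slack at most $3\kappa$ exists with probability $O(ne^{-T/(16H)})$. Cycles of length $\ell$ and slack at most $x\ell$ are of two kinds.

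- Some arc leaving $L$ is not tight. Use it as the closing arc, as in Lemma 4. It contributes a factor $\phi x\ell$.
- All arcs leaving $L$ are tight, so some arc leaving $R$ is not. Start the cycle with that arc. The first step contributes at most $18bBx\ell/\beta$ by (10). The closing arc leaves $L$ and is tight, so it contributes at most $\kappa\phi B$ by Lemma 3.

In both cases the remaining steps contribute $O(e^{\lambda x\ell-\ell/(8H)})$. The expected number of such cycles is therefore $O(n\phi x\ell e^{-\ell/(16H)})$. Summing over $\ell$ gives $O(n\phi x)=O(n/(\Delta T))$. ∎

## 6 DISCUSSION

We have shown that, on dense bipartite graphs with bounded $\kappa\phi\Delta$, the unmodified scalar algorithm recovers the exact MAP graph in logarithmically many iterations. The result allows arbitrary underlying weights and arbitrary initial messages. The dummy nodes, introduced in [11] to encode the priors, are also the source of this speed. They give each node a fixed chance of ending a chain of dependencies.

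The analysis has limitations. It does not cover exact degree requirements such as perfect matching, where the root bound is unavailable, and it does not cover unipartite graphs. The result for hard quotas is specific to exponential costs. Under condition (5) alone our constants grow exponentially in $K$, although Corollary 1 has polynomial dependence in its range. We have not proved a matching logarithmic lower bound on dense graphs.
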